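# Tight Information Bounds for $k$-Anonymous Training Data Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies what a $k$-anonymous training table reveals when an arbitrary, data-dependent minimizer chooses its generalization levels and records. We assume hierarchies fixed in advance, unordered rows, and an attacker whose priors on the $n$ individuals are independent but otherwise arbitrary. We measure Shannon information about a record, averaged over individuals.

Suppose that each attribute is released at a single level, and only if it is *necessary* to tell two retained classes apart. With $M$ hierarchy levels and a fixed label set, the average information is $O((1+\ln(1+Mk/n))/k)$ if classes are kept or dropped whole. It is $O((\ln k+\ln(1+Mk/n))/k)$ if records are dropped freely. Both bounds are tight and independent of the domain sizes. They limit the average success of singling-out, linkage and inference attacks on the table and on any model trained on it alone. Without necessity, even an $n$-anonymous table can reveal every record.

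The main tool is an inequality for independent records: an exact histogram with $N$ disjoint bins, whose data-dependent choice has entropy $b$, reveals at most $4b+44N$ nats when summed over individuals.

## 1 INTRODUCTION

Training-data minimization generalizes attributes and deletes records before a model is fitted [1, 3, 4]. The TRIM framework of Guo et al. [1] does both. Under exact background knowledge, its privacy score is $-\ln k$, where $k$ is the size of the smallest retained class. Its authors point out that this score is not a Shannon information gain. Their evidence that it also limits linkage and inference is experimental.

There is reason for doubt. A minimizer inspects the raw table, so its decisions are themselves a disclosure [5, 6, 9].

**Table 1: Four patients. Only patient $j$ can be positive on test $j$.**

| tuple | test 1 | test 2 | test 3 | test 4 |
|---|---|---|---|---|
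| $t_1$ | 1 | 0 | 0 | 0 |
| $t_2$ | 0 | 0 | 0 | 0 |
| $t_3$ | 0 | 0 | 1 | 0 |
| $t_4$ | 0 | 0 | 0 | 0 |

**Example 1:** Consider a minimizer that keeps all rows of Table 1 and suppresses as few columns as 2-anonymity allows. It publishes four copies of $(*,0,*,0)$. The output is even 4-anonymous, yet the stars reveal all four test results. □

The two columns kept in Example 1 distinguish no classes, so a necessity review would reject them. This suggests a question: do large classes and necessity *together* guarantee privacy, whichever minimizer produced them?

**Contributions & Organization.** We answer this question for average information under independent priors. Table 2 summarizes the results, with $K=n/k$.

*(1) A bound for every minimizer (Sections 3–4).* We show that $k$-anonymity bounds the Rényi entropy of order $1/k$ of the release, whatever the attribute domains. The bound composes across releases.

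*(2) Adaptively chosen histograms (Section 5).* Exact class counts can have entropy of order $\ln k$ each. We prove that each count contributes only $O(1)$ information about individuals, beyond a constant multiple of the entropy of the choice of classes.

*(3) Privacy from necessity (Section 6).* Combining these results, we determine the worst-case information of necessary full-domain releases up to a constant factor. Necessity reduces the dependence on the number of attributes from linear to logarithmic.

*(4) Limits (Section 7).* We quantify what is lost without necessity, or when each class has its own levels.

**Table 2: Worst-case average information per individual (independent priors, fixed number $L$ of labels, $2\le L\le k$, integer $K\ge2$).**

| Recoding | Necessary | Deletion | Information |
|---|---|---|---|
| full-domain | ✓ | whole classes | $\Theta((1+\ln(1+M/K))/k)$ |
| full-domain | ✓ | arbitrary | $\Theta((\ln k+\ln(1+M/K))/k)$ |
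| full-domain | ✗ | whole classes | $\Theta(1/k+M/n)$ |
| disjoint boxes | ✓ | arbitrary | $O((\ln k+K\ln(2+M/K))/k)$; $\Omega(n/k^2)$ if $M\ge K^2$ |
| any boxes | ✗ | arbitrary | $\Theta((M+\ln k)/k)$ |

Section 2 reviews earlier work, and the appendices contain the longer proofs. Logarithms are natural.

## 2 BACKGROUND AND RELATED WORK

**Key concepts.** Each quasi-identifier (QI) $j$ has a *hierarchy*: nested partitions of its domain at levels $0,\dots,h_j$, where level 0 is full suppression. Let $M=\sum_jh_j$. A *box* is a product of one hierarchy node per QI.

*Full-domain recoding* applies one level vector to all records, as in [1, 2]. There are at most $2^M$ level vectors. *Local recoding* lets each class use its own box.

**Related work.** We group earlier work as follows.

*(1) Attacks.* Minimality attacks [5] and downcoding [6] exploit anonymizers that generalize as little as possible. Example 1 is an instance of this idea. Other attacks single out an individual [7], intersect releases [8], or exploit record selection [9]. Ganesh et al. [4] find empirically that minimization need not bring privacy. In contrast, we bound the average success of all attacks under stated conditions. Our bounds allow some individuals to be exposed, so they are consistent with these results.

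*(2) Guarantees for restricted mechanisms.* Suppressing small classes after random sampling is differentially private when the generalization is independent of the data or is itself chosen privately [10, 11]. Exact histograms with fixed bins have guarantees under suitable distributional assumptions [12]. These results protect every individual, which is stronger than our conclusion, but they constrain the mechanism. We allow any rule for choosing levels and classes. We know of no earlier semantic guarantee at this generality.

*(3) Information bounds.* It is well known that an output with a short description, or with little mutual information, limits overfitting and attacks [13, 14, 15, 16]. Proposition 1 is this standard step. Plain description length does not suffice here, because a class signature can be arbitrarily long and exact counts cost $\ln k$ each.

*(4) Techniques.* Equation (2) follows Csiszár [17]. Lemma 4 uses Hölder's inequality in the manner of Finner [18], and is related to the Fourier estimates of Barvinok and Hartigan [19]. Lemma 6 uses the forest argument behind Bondy's theorem [20].

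## 3 INFORMATION IN A MINIMIZED DATASET

### 3.1 Releases and Attacks

**Threat model.** Individual $i\in[n]$ has a finite-valued record $X_i$. It is either *absent*, or consists of a QI tuple, one of $L$ labels, and any further hidden fields. The attacker knows the minimizer and has a prior $\pi_i$ for $X_i$. The records are independent, with joint law $\pi=\bigotimes_i\pi_i$.

The priors need not be identical. Side knowledge about each individual is handled by conditioning on it, provided that it preserves independence. A fixed table from which individuals are sampled independently is a special case.

**Releases.** A *layout* is a finite family of named sets of QI tuples, called *cells*. Its *overlap* is the largest number of cells containing one tuple. A *menu* $\mathcal G$ is a finite set of layouts fixed independently of the data. For example, each level vector defines a layout of overlap 1.

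A *release* $r=(g,C,s)$ consists of a layout $g$, a set $C\subseteq g$ of retained cells (the *classes*), and the number $s_{c,y}$ of rows with cell $c\in C$ and label $y$. Row order is not published. The release is

- *truthful* if its rows can be assigned to distinct individuals with matching cells and labels;
- *$k$-anonymous* if $\sum_ys_{c,y}\ge k$ for all $c\in C$; and
- *whole-class* if the cells of $g$ are disjoint and, for $c\in C$, $s_{c,y}$ counts all individuals with cell $c$ and label $y$.

A *minimizer* is any randomized map from $X=(X_1,\dots,X_n)$ to a truthful release $R$, possibly empty. We say that a minimizer has a property if all its outputs do. Write $P(r)=\Pr[R=r]$.

**Privacy risk.** Let $\mu$ be the posterior of $X$ given $R=r$, with marginals $\mu_i$. Define

$$\Lambda(r)=\sum_i\mathrm{KL}(\mu_i\|\pi_i),\qquad \Lambda=\mathbb E\,\Lambda(R)=\sum_iI(X_i;R).\tag{1}$$

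Thus $\Lambda/n$ is the average entropy gap between prior and posterior. Put $\nu=\bigotimes_i\mu_i$. Since $\mu\le\pi/P(r)$ pointwise,

$$\Lambda(r)=\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu\|\nu)\le\ln\frac1{P(r)}-\mathrm{KL}(\mu\|\nu).\tag{2}$$

In particular, $\Lambda\le H(R)$. These facts hold for any finite-valued output.

An *attack* makes a guess about each individual, and its success is determined by the guess and $X_i$. Let $a$ be its average success probability. Let $b$ be the same quantity when $R$ is replaced by an independent copy, so $b$ is at most the best success achievable without the release.

**Proposition 1:** *Every attack satisfies $a\le b+\sqrt{\Lambda/(2n)}$ and $a\ln(a/(eb))\le\Lambda/n$.* □

**Proof:** Data processing and joint convexity give $\mathrm{kl}(a\|b)\le\Lambda/n$ for the binary divergence. Now use Pinsker's inequality and $\mathrm{kl}(a\|b)\ge a\ln(a/b)-a$. □

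This covers membership inference and the three attacks considered in [1]. For singling out, the guess is a set of small prior mass that should contain $X_i$. For linkability, it is a hidden bit stating whether two given fragments have the same owner. For inference, it is a sensitive value.

### 3.2 Problem Formulation and Challenges

**Problem statement.** Given $n$, $2\le k\le n$, $L$, $M$ and a recoding model, find the largest $\Lambda$ over all schemas, independent priors and $k$-anonymous minimizers. Throughout, $K=n/k$.

**Challenges.** A release carries information through (1) the signatures of its classes, (2) their counts, and (3) the choice of levels. The next three sections treat these in turn.

## 4 THE CROWD BOUND

A signature with small prior probability is informative. However, publishing it requires $k$ individuals to share it, which is far less likely. Taking a $k$th root balances the two effects.

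**Theorem 2:** *Let all layouts in $\mathcal G$ have overlap at most $\Delta$, where $\Delta\ge1$. Call a release admissible if it is $k$-anonymous and its layout is in $\mathcal G$. Put*

$$B=\ln|\mathcal G|+K\bigl(2+\ln\Delta+L\ln(e+ek/L)\bigr).$$

*For all independent priors and every minimizer:*

*(a) $\sum_{r\text{ admissible}}P(r)^{1/k}\le e^B$.*

*(b) For $0<\beta<1$, the probability that $R$ is admissible and $\Lambda(R)>\frac k{k-1}(B+\ln\frac1\beta)$ is at most $\beta$.*

*(c) If $R$ is always admissible, then $\Lambda\le H(R)\le\frac k{k-1}B$. If also $\Delta=1$, the pair $Z=(g,C)$ has $H(Z)\le2\ln|\mathcal G|+4K$.* □

**Proof sketch:** Let $\lambda_c$ be the expected population of cell $c$. Then $P(r)^{1/k}\le\prod_{c\in C}(e\lambda_c/k)$. The $\lambda_c$ sum to at most $\Delta n$ however many cells there are, so these products can be summed over all releases (see Appendix A). □

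A minimizer such as TRIM does not fix $k$ in advance. Applying (b) with $\beta/n$ to every $k$ gives a bound in terms of the smallest class actually released, whenever that class has size at least 2.

**Corollary 3:** *Suppose that $T$ always-admissible releases of the same table are chosen adaptively and published with a log that takes at most $e^\ell$ values. Together they have $\Lambda\le T\frac k{k-1}B+\ell$. Models trained only on these outputs add no information.* □

**Proof:** Theorem 2(c) applies to each release separately. Entropy is subadditive, and post-processing cannot increase $\Lambda$. □

**Example 2:** Guo et al. report $k=235$ on a table with about 128,000 training records and two labels. For any full-domain minimizer that enforces this $k$, with fixed hierarchies and $M\le100$, Theorem 2 gives $\Lambda/n<0.06$. No attack then gains more than $0.18$ in average success. A reconstruction that succeeds blindly with probability $10^{-6}$ succeeds for under $0.8\%$ of individuals in expectation. □

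## 5 ADAPTIVELY CHOSEN HISTOGRAMS

**Overview.** The $\ln k$ term in Theorem 2 pays for the counts. When records can be deleted freely, the counts can encode a message, and Section 6 shows that this term is needed. Whole-class counts also have large entropy, but most of it concerns relations among records.

The term $\mathrm{KL}(\mu\|\nu)$ in Equation (2) measures that part. To use it, we need an anti-concentration bound that loses only a constant factor per bin. Let $\mathbf e_1,\dots,\mathbf e_N$ be the unit vectors of $\mathbb R^N$, and let $\mathbf e_0=0$.

**Lemma 4:** *Let $Y_1,\dots,Y_n\in\{0,\dots,N\}$ be independent, and let $S=\sum_i\mathbf e_{Y_i}$ have covariance $\Sigma$. For every $s$,*

$$\Pr[S=s]\le e^{5N/2}\det(I+\Sigma)^{-1/2}.\qquad\square$$

**Proof sketch:** The matrix $I+\Sigma$ is the reduced Laplacian of a weighted graph on the bins. Hölder's inequality over a random spanning tree splits the Fourier integral into one-dimensional integrals. The matrix-tree theorem then recovers the determinant (see Appendix B). □

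**Theorem 5:** *Let $X_1,\dots,X_n$ be independent and finite-valued, and let $Z$ be a finite-valued variable that depends on them arbitrarily. Suppose that each value $z$ specifies $N(z)$ disjoint sets of record values. Let $S$ list the exact number of records in each set specified by $Z$. Then*

$$\sum_iI(X_i;Z,S)\le4H(Z)+44\,\mathbb E N(Z).\qquad\square$$

**Proof sketch:** Encoding $S$ costs about half the log-determinant of its prior covariance. By Lemma 4, Equation (2) subtracts half the log-determinant of its covariance under $\nu$. The difference and the remaining coding costs total at most $11N+\frac34\Lambda(r)$, so the inequality can be solved for $\Lambda(r)$ (see Appendix C). □

The bound does not depend on $n$. It needs no lower bound on the bin probabilities and no similarity between the priors.

## 6 PRIVACY FROM NECESSITY

**Necessary releases.** A full-domain release is *necessary* if, for every attribute at a nonzero level, two retained classes differ in that attribute alone. An auditor can check this from the release, without the raw table or the minimizer's code.

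Any full-domain release can be made necessary. One repeatedly suppresses an attribute whose suppression merges no retained classes. This leaves the grouping of the retained records unchanged, although the result need not be whole-class.

**Lemma 6:** *A necessary, truthful, $k$-anonymous release has at most $K$ attributes at nonzero levels. The number of level vectors with at most $K$ nonzero entries is at most $\exp(K+K\ln(1+M/K))$.* □

**Proof:** For each released attribute, join two classes that differ in it alone. These edges form a forest: around a cycle, the attribute of any one edge would change exactly once. There are at most $K$ classes, which proves the first claim.

A level vector is a set of (attribute, nonzero level) pairs. With $x=K/(K+M)$,

$$\sum_{t\le K}\binom Mt\le x^{-K}(1+x)^M\le(1+M/K)^Ke^K.\qquad\square$$

We can now state the main result.

**Theorem 7:** *For all independent priors, every necessary $k$-anonymous full-domain minimizer satisfies*

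$$\frac\Lambda n\le\frac{3+L\ln(e+ek/L)+\ln(1+M/K)}{k-1}.\tag{3}$$

*If it is also whole-class, then*

$$\frac\Lambda n\le\frac{24+44L+8\ln(1+M/K)}k.\tag{4}$$ □

**Proof:** Let $\mathcal G$ consist of the level vectors counted in Lemma 6. Theorem 2(c) with $\Delta=1$ gives (3).

For (4), apply Theorem 5 to $Z=(g,C)$, with one bin for each retained class and label. There are at most $LK$ bins. Theorem 2(c) gives

$$\Lambda\le8\ln|\mathcal G|+(16+44L)K.\tag{5}$$

Substitute the bound of Lemma 6. □

For fixed $L$ and $M=O(K)$, no whole-class minimizer in this model lets an attack gain more than $O(1/\sqrt k)$ on average. The next result shows that a fixed histogram already allows a gain of this order.

**Theorem 8:** *Let $K\ge2$ be an integer, $2\le L\le k$ and $M\ge1$. Each of (3) and (4) is attained, up to an absolute constant factor, by some schema, independent priors and minimizer of the corresponding type. For $L=2$, a fixed histogram allows an inference attack with $a-b=\Omega(1/\sqrt k)$.* □

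**Proof sketch:** A plain histogram gives the term $L/k$. The other terms come from adversarial minimizers that encode hidden bits in the choice among duplicate columns, or in the number of rows kept (see Appendix D). □

**Scope.** The guarantee is an average. By Markov's inequality, at most a fraction $\delta$ of individuals have $I(X_i;R)>\Lambda/(\delta n)$. With identical priors and a minimizer that ignores input order, all $n$ terms are equal. In general, a chosen individual can be exposed completely, as the constructions in Appendix D show. The results therefore do not give differential privacy.

## 7 OTHER RECODING MODELS

A release of pairwise disjoint boxes is *necessary* if suppressing any one value at a nonzero level, in any class, makes that box meet another retained box.

**Theorem 9:** *For independent priors and $k$-anonymous minimizers, the following hold.*

*(a) Whole-class full-domain minimizers have $\Lambda\le8M+(16+44L)K$. For some priors, the minimizer that keeps every row and generalizes least has $\Lambda=M\ln2$, although its output is $n$-anonymous.*

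*(b) Necessary minimizers with disjoint boxes have*

$$\frac\Lambda n\le\frac{2+K+K\ln(1+M/K)+L\ln(e+ek/L)}{k-1}.$$

*If $K\ge2$ is an integer and $M\ge K(K-1)$, some instance has $\Lambda/n\ge n/(6k^2)$.*

*(c) Minimizers with arbitrary boxes have $\Lambda/n\le(2+M+L\ln(e+ek/L))/(k-1)$. If $K$ is an integer, some instance has $\Lambda/n\ge(M-1)(\ln2)/k$.* □

**Proof sketch:** The upper bounds follow from Equation (5) and Theorem 2. Part (a) extends Example 1. In (b), each *pair* of classes can choose its own separating attribute (see Appendix E). □

The recoding model therefore matters greatly. Take $L$ fixed and $M=n$. For necessary full-domain releases, the average information tends to zero whenever $k\to\infty$. For necessary disjoint boxes, it can still be constant at $k=\sqrt n$. Without necessity, it can be constant at $k=n$.

## 8 CONCLUSION

For independent priors and fixed hierarchies, this work provides (1) an information bound for every $k$-anonymous minimizer that does not depend on domain sizes; (2) an inequality for adaptively chosen exact histograms; and (3) tight bounds showing that class size and necessity, both checkable from a full-domain release, limit the average success of every attack.

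Open directions include (a) correlated records, and (b) removing the factor $\ln k$ when several whole-class releases are combined.

## A PROOF OF THEOREM 2

**Proof:** There are three steps.

*(1) One set of classes.* Let $p_i(c)$ be the probability that the QI tuple of individual $i$ lies in $c$, and put $\lambda_c=\sum_ip_i(c)$. If an admissible release with classes $C$ is output, there are disjoint $k$-sets of individuals, one inside each $c\in C$. By independence and a union bound over these sets,

$$\Pr[Z=(g,C),\ R\text{ admissible}]\le\prod_{c\in C}\frac{\lambda_c^k}{k!}\le\prod_{c\in C}\Bigl(\frac{e\lambda_c}k\Bigr)^k.$$

*(2) Summation.* A truthful $k$-anonymous release has $|C|\le K$. Since $\sum_{c\in g}\lambda_c\le\Delta n$,

$$\sum_{\substack{C\subseteq g\\|C|\le K}}\ \prod_{c\in C}\frac{e\lambda_c}k\le\sum_{t\le K}\frac{(e\Delta K)^t}{t!}\le(e^2\Delta)^K.\tag{6}$$

Given $t\le K$ classes, the counts are $tL$ nonnegative integers with sum at most $n$. The function $x\ln(e+en/x)$ is increasing, so the number of choices is at most

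$$\binom{n+tL}{tL}\le(e+ek/L)^{KL}.$$

Multiplying by (6) and summing over layouts proves (a).

*(3) Consequences.* For any $u$, the admissible releases with $P(r)<e^{-u}$ have total probability at most $e^{-u(1-1/k)}e^B$. Equation (2) gives $\Lambda(r)\le\ln(1/P(r))$, which proves (b).

By Jensen's inequality,

$$(1-1/k)H(R)\le\ln\mathbb E\,P(R)^{1/k-1}=\ln\sum_rP(r)^{1/k}.$$

This proves the first part of (c). The same argument applied to $Z$ uses (6) alone. For $\Delta=1$, it gives $(1-1/k)H(Z)\le\ln|\mathcal G|+2K$. Since $k\ge2$, the second part follows. □

## B PROOF OF LEMMA 4

**Proof:** There are three steps.

*(1) Fourier inversion.* Let $q_i$ be the law of $Y_i$. For each edge $\eta=\{c,c'\}$ of the complete graph on $\{0,\dots,N\}$, put $w^0_\eta=\sum_iq_i(c)q_i(c')$. Then

$$\Sigma=\sum_{\eta=\{c,c'\}}w_\eta^0(\mathbf e_c-\mathbf e_{c'})(\mathbf e_c-\mathbf e_{c'})^\top.\tag{7}$$

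Let $\theta_1,\dots,\theta_N$ be independent uniform angles, and let $\theta_0=0$. Write $d_\eta=1-\cos(\theta_c-\theta_{c'})$. The characteristic function of $\mathbf e_{Y_i}$ has squared modulus $1-2\sum_\eta q_i(c)q_i(c')d_\eta$. Fourier inversion and $\sqrt{1-2x}\le e^{-x}$ give

$$\Pr[S=s]\le\mathbb E_\theta\exp\Bigl(-\sum_\eta w^0_\eta d_\eta\Bigr)\le e^{2N}\,\mathbb E_\theta\exp\Bigl(-\sum_\eta w_\eta d_\eta\Bigr).$$

Here $w$ is obtained from $w^0$ by adding 1 to each edge at vertex 0. Discard edges of weight zero. The remaining graph is connected, and its reduced Laplacian is $I+\Sigma$.

*(2) Hölder's inequality.* By the matrix-tree theorem,

$$\alpha_F=\frac{\prod_{\eta\in F}w_\eta}{\det(I+\Sigma)}$$

is a probability distribution on spanning trees $F$. Let $\tau_\eta>0$ be the probability that $\eta\in F$. Then $\sum_\eta\tau_\eta=N$, and

$$\sum_\eta w_\eta d_\eta=\sum_F\alpha_F\sum_{\eta\in F}\frac{w_\eta}{\tau_\eta}d_\eta.$$

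The angle differences along a fixed tree are independent and uniform. For $x>0$, the inequality $1-\cos\phi\ge2\phi^2/\pi^2$ on $[-\pi,\pi]$ gives $\mathbb E_\phi e^{-x(1-\cos\phi)}\le x^{-1/2}$. Hölder's inequality with weights $\alpha_F$ therefore yields

$$\ln\Pr[S=s]\le2N-\frac12\sum_\eta\tau_\eta\ln\frac{w_\eta}{\tau_\eta}.$$

*(3) The determinant.* The entropy of the random tree is

$$H(\alpha)=\ln\det(I+\Sigma)-\sum_\eta\tau_\eta\ln w_\eta.$$

Subadditivity over the edge indicators, together with $-(1-\tau)\ln(1-\tau)\le\tau$, gives $H(\alpha)\le\sum_\eta\tau_\eta\ln(1/\tau_\eta)+N$. Hence

$$\sum_\eta\tau_\eta\ln(w_\eta/\tau_\eta)\ge\ln\det(I+\Sigma)-N.$$

Substituting this into Step (2) completes the proof. □

## C PROOF OF THEOREM 5

**Proof:** For each $z$, we construct a distribution $Q_z$ on $\mathbb Z^{N(z)}$ that depends only on $z$ and the priors. We show that every outcome $r=(z,s)$ of positive probability satisfies

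$$\frac14\Lambda(r)\le\ln\frac{Q_z(s)}{P(r)}+11N(z).\tag{8}$$

This suffices. Indeed, $\Pr[Z=z]Q_z(s)$ is a probability distribution, so $\mathbb E\ln(Q_Z(S)/P(Z,S))\le H(Z)$. If $N(z)=0$, then (8) follows from (2). So fix $r$ with $N=N(z)\ge1$, and write $D=\Lambda(r)$.

*(1) Setup.* Number the bins of $z$ from 1 to $N$, and give index 0 to all other record values. Let $p_i$ and $q_i$ be the laws of the bin index under $\pi_i$ and $\mu_i$. Let $\Sigma_p$ and $\Sigma_q$ be the covariances of the count vector under the product measures $\pi$ and $\nu$.

The posterior $\mu$ is supported on the event $E$ that the counts in these bins equal $s$. This has two consequences:

$$s=\sum_{i,c}q_i(c)\mathbf e_c,\qquad \mathrm{KL}(\mu\|\nu)\ge-\ln\nu(E).$$

Equation (2) and Lemma 4 now give

$$D\le\ln\frac1{P(r)}+\frac52N-\frac12\ln\det(I+\Sigma_q).\tag{9}$$

*(2) Likelihood ratios.* Ignore pairs $(i,c)$ with $p_i(c)=0$, since they also have $q_i(c)=0$. Put $t_{ic}=q_i(c)/p_i(c)$ and $f(t)=t\ln t-t+1\ge0$. Data processing gives $\sum_{i,c}p_i(c)f(t_{ic})\le D$.

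The function $f$ satisfies

- $f(t)\ge1/7$ for $t\le1/2$;
- $f(t)\ge(t-1)^2/3$ for $t\le2$; and
- $f(t)\ge(t-1)/3$ for $t\ge2$.

These follow from $f(1/2)>1/7$ and $f(2)>1/3$, because $f$ is convex with minimum $f(1)=0$ and $f(t)/(t-1)^2$ is decreasing. Consequently,

$$\sum_{t_{ic}<1/2}p_i(c)\le7D,\qquad\sum_{t_{ic}\le2}\frac{(q_i(c)-p_i(c))^2}{p_i(c)}\le3D,\qquad\sum_{t_{ic}>2}(q_i(c)-p_i(c))\le3D.\tag{10}$$

*(3) Comparing determinants.* Expand $\Sigma_p$ as in (7). The terms in which both $t_{ic}$ and $t_{ic'}$ are at least $1/2$ sum to at most $4\Sigma_q$ in the positive semidefinite order. By (10), the other terms form a positive semidefinite matrix $J$ with $\operatorname{tr}J\le14D$.

For any matrix $U\succeq I$, the AM–GM inequality gives $\det(U+J)\le\det(U)(1+\operatorname{tr}J/N)^N$. Taking $U=I+4\Sigma_q$ yields

$$\ln\det(I+\Sigma_p)\le\ln\det(I+\Sigma_q)+N\ln4+N\ln(1+14D/N).$$

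Concavity gives $\ln(1+x)\le\ln28+x/28$. Since $\ln112<5$,

$$\ln\det(I+\Sigma_p)\le\ln\det(I+\Sigma_q)+5N+D/2.\tag{11}$$

*(4) Decomposing the counts.* Let $m_i=\sum_cp_i(c)\mathbf e_c$, $m=\sum_im_i$ and $W=I+\Sigma_p$. Then

$$s-m=\sum_{i,c}(q_i(c)-p_i(c))(\mathbf e_c-m_i)=u+v,$$

where $u$ collects the terms with $t_{ic}\le2$ and $v$ the rest. By (10), $\|v\|_1\le6D$. By (10) and Cauchy–Schwarz, every vector $\theta$ satisfies

$$\langle\theta,u\rangle\le\sqrt{3D}\,\sqrt{\theta^\top\Sigma_p\theta}.$$

Round each coordinate of $v$ toward zero to obtain $v'\in\mathbb Z^N$. Then $\|v'\|_1\le6D$ and $\|v-v'\|_2^2\le N$. The integer vector $s'=s-v'$ has $s'-m=u+(v-v')$. A second application of Cauchy–Schwarz gives

$$\langle\theta,s'-m\rangle\le\sqrt{3D+N}\,\sqrt{\theta^\top W\theta}.$$

Taking $\theta=W^{-1}(s'-m)$, we obtain

$$(s'-m)^\top W^{-1}(s'-m)\le3D+N.$$

*(5) The reference distribution.* Let $Q_z$ be the convolution of the following two distributions on $\mathbb Z^N$:

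$$Q'(x)\propto e^{-(x-m)^\top W^{-1}(x-m)/12},\qquad Q''(x)\propto e^{-\|x\|_1/24}.$$

The normalizer of $Q''$ is at most $49^N$.

For $Q'$, average its weight function over the unit cube centered at an integer point. By Jensen's inequality and $\operatorname{tr}W^{-1}\le N$, this average is at least $e^{-N/144}$ times the weight at the center. Comparison with the Gaussian integral bounds the normalizer of $Q'$ by $e^{N/144}(12\pi)^{N/2}\sqrt{\det W}$.

We have $Q_z(s)\ge Q'(s')Q''(v')$ and $\frac1{144}+\frac12\ln(12\pi)+\ln49+\frac1{12}<6$. Step (4) therefore gives

$$\ln\frac1{Q_z(s)}\le\frac12\ln\det(I+\Sigma_p)+6N+\frac D2.\tag{12}$$

*(6) Combining the bounds.* Equations (9), (11) and (12) yield

$$D\le\ln\frac{Q_z(s)}{P(r)}+11N+\frac34D.$$

Since $D$ is finite, this proves (8). □

## D PROOF OF THEOREM 8

**Proof:** We give one construction for each term. If a construction uses fewer than $M$ levels, add attributes that are never released. Attributes below have one nonzero level, which reveals their value.

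*(1) Encoding hidden bits.* Suppose that all QIs and labels are known and that there are $J\ge2$ permitted releases. Distribute $\lfloor\log_2J\rfloor$ independent fair hidden bits among the individuals. Let the minimizer output the release indexed by those bits. Every bit is revealed, so

$$\Lambda=\lfloor\log_2J\rfloor\ln2\ge\tfrac12\ln J.$$

*(2) The label term.* Form $K$ groups of $k$ individuals, distinguished by one known attribute, and release every group whole. This release is necessary because $K\ge2$.

In each group, for $j\le\lfloor L/2\rfloor$, let individual $j$ have label $2j-1$ or $2j$ with equal probability. All others have label 1. The count of label $2j$ reveals that individual's label. Hence $\Lambda=K\lfloor L/2\rfloor\ln2=\Omega(KL)$.

*(3) The attribute term.* If $M<2K$, Step (2) already dominates $K\ln(1+M/K)$. Otherwise, put $t=\lfloor M/(K-1)\rfloor\ge2$. Use $K$ groups of $k$ individuals with known labels. For each group $j<K$, create $t$ copies of its indicator attribute.

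Retaining one copy for each $j$ gives a whole-class release. It is necessary, since groups $j$ and $K$ differ only in the retained copy for $j$. There are $t^{K-1}$ such releases, and $t^2\ge1+M/K$. Step (1) gives $\Lambda=\Omega(K\ln(1+M/K))$.

The better of Steps (2) and (3) matches (4).

*(4) The deletion term.* Form $\lfloor K/2\rfloor$ groups, distinguished by one attribute, which is suppressed if there is only one group. Each group has $k$ individuals who are always retained, and $\lfloor k/L\rfloor$ optional individuals with each label. Any remaining individuals are absent.

Choosing how many optional individuals of each label to retain gives

$$(1+\lfloor k/L\rfloor)^{L\lfloor K/2\rfloor}$$

necessary releases. Since $k\ge L$, Step (1) gives $\Lambda=\Omega(KL\ln(e+ek/L))$. The better of Steps (3) and (4) matches (3).

*(5) The attack.* Use the groups of Step (2), now with independent fair binary labels for everyone. Guess the majority label of each individual's group. For $V\sim\mathrm{Bin}(k,1/2)$, the average success is

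$$\frac12+\frac{\mathbb E|V-k/2|}k=\frac12+\Omega(1/\sqrt k),$$

whereas $b=1/2$. □

## E PROOF OF THEOREM 9

**Proof:** We treat the three models in turn.

*(a) Full-domain recoding.* The upper bound is Equation (5) with $|\mathcal G|\le2^M$.

For the lower bound, take $M$ binary attributes and constant labels. Assign each attribute to an owner. The attribute is a fair bit for its owner and zero for everyone else. Retaining an attribute whose bit is 1 isolates its owner.

The least-generalizing minimizer that keeps all rows therefore retains exactly the all-zero attributes. Its output has one class of size $n$ and determines all $M$ bits. Hence $\Lambda=M\ln2$.

*(b) Necessary disjoint boxes.* If suppressing attribute $j$ makes box $c$ meet box $c'$, then $j$ is the only attribute separating them. Each other class thus justifies at most one value of $c$. Every class therefore has at most $K$ values at nonzero levels.

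Use a single layout containing all such boxes. A box containing a given tuple is determined by its level vector. Lemma 6 gives $\ln\Delta\le K+K\ln(1+M/K)$, and Theorem 2(c) gives the upper bound.

For the lower bound, take $K$ groups of size $k$. For each pair $j<j'$, create two identical attributes that equal 1 on group $j'$ and 0 elsewhere. Choose one copy for each pair, and retain it in the boxes of groups $j$ and $j'$ only.

That copy is the only attribute retained by both boxes, and it separates them. The boxes are therefore disjoint and necessary. There are $2^{\binom K2}$ choices, so Step (1) of Appendix D gives

$$\frac\Lambda n=\frac{(K-1)\ln2}{2k}\ge\frac n{6k^2}.$$

*(c) Arbitrary boxes.* The layout of all boxes has overlap at most $2^M$, so Theorem 2(c) gives the upper bound.

For the lower bound, distinguish $K$ groups by one attribute, and add $M-1$ binary attributes that are zero for everyone. Each class may retain any subset of the added attributes. This gives $2^{K(M-1)}$ releases, and hence $\Lambda=K(M-1)\ln2$. □
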